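# Minimax Sample Complexity of Reinforcement Learning from Differentiable Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable simulators are widely used to train control policies. Their gradients can be unreliable, especially in chaotic systems, and it has been unclear how many simulator calls they can save. We determine this saving for Markov decision processes with smooth stochastic dynamics. For a simulator that returns $k$ derivatives of each sampled transition, we find the minimax number of calls needed to learn an $\epsilon$-optimal policy, up to logarithmic factors. The result covers every derivative order, dimension, smoothness $\beta\ge\max(k,1)$ of the dynamics, and Hölder exponent of the value function. With sufficiently smooth dynamics, Lipschitz values, and state-action dimension $d>2(k+1)$, the answer is $\epsilon^{-d/(k+1)}$. In high dimension, Jacobians therefore reduce the sample complexity to its square root, and no amount of smoothness lets a black-box learner recover this gain. The gain persists in chaotic systems with smooth rewards. Our algorithm is value iteration with a multiscale form of sample enhancement, which uses derivatives to move a sampled transition to nearby inputs.

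## 1 Introduction

Much of reinforcement learning (RL) for control takes place in simulation. Many simulators now report derivatives of the next state with respect to the current state and action (Freeman et al., 2021; Qiao et al., 2021). This information is costly to provide, and its usefulness is disputed.

One way to use it is to differentiate the return through a whole trajectory. The resulting products of Jacobians can explode, and the gradient estimate can be worse than one that ignores derivatives (Parmas et al., 2018; Metz et al., 2021). Suh et al. (2022) asked whether differentiable simulators give better policy gradients and exhibited both outcomes. Comparisons between particular estimators leave a more basic problem open: *how many calls does the best algorithm need with derivatives, and how many does it need without them?*

A second way to use derivatives is to enhance samples. Chapman, Karhadkar, and Montúfar (2025) linearize transitions in a context parameter and show that the Bellman equation of the linearized model has second-order error. What matters for us is that the *transition* is expanded and the value function is then evaluated at the result. The value function need not be differentiable. We apply this idea with the state-action pair in the role of the context, and show that it leads to the optimal use of a differentiable simulator.

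### 1.1 Our Contributions

We study the problem above in the generative model, where the learner may query any state-action pair.

1. We determine the minimax exponent for every derivative order $k\ge0$. The lower bounds hold against all adaptive algorithms. For smooth dynamics and Lipschitz values in high dimension, the general guarantee $\tilde O(\epsilon^{-d-2})$ improves to $\tilde\Theta(\epsilon^{-d})$ without derivatives and to $\tilde\Theta(\epsilon^{-d/2})$ with Jacobians.
2. We introduce *multiscale sample enhancement*, which attains the optimal exponent from uniformly random queries.
3. We prove separations for chaotic, polynomial, and control-affine systems. The first two use smooth rewards that do not depend on $\epsilon$.

Section 2 defines the model and Section 3 states the main theorem. Section 4 gives the algorithm, Section 5 the examples, and Section 6 a discussion. Complete proofs are in Appendix B.

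### 1.2 Related Works

We compare with the closest results here. Appendix A credits the techniques we use.

Qiao et al. (2021) introduced sample enhancement in the action variable and evaluated it empirically. Chapman et al. (2025) developed it for contexts and proved approximation bounds. Neither work bounds the number of samples needed to solve an MDP. Suh et al. (2022), and later Onoda et al. (2026), study particular gradient estimators. Paczolay et al. (2026) prove oracle lower bounds for policy optimization from reward and policy-score feedback, which does not include derivatives of the dynamics.

Without derivatives, the rate for general Lipschitz MDPs is $\epsilon^{-d-2}$ (see Shah et al., 2020; Maran et al., 2024). Maran et al. (2024) obtain $\tilde O(\epsilon^{-2-d/\beta})$ when the Bellman optimality operator preserves smoothness of integer order $\beta$. Smooth dynamics do not imply that assumption, because maximizing over actions creates kinks. Theorem 4 shows that this rate can fail even for affine dynamics and smooth rewards. We know of no earlier minimax bounds for RL with derivatives of the transitions.

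## 2 Markov Decision Processes with Differentiable Simulators

Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$, with $d_S,d_A\ge1$. Write $\mathcal Z=\mathcal S\times\mathcal A$ and $d=d_S+d_A$. The dynamics are a random map $g:\mathcal Z\to\mathcal S$ of unknown law. One can think of $g(z)=f(z,\xi)$, where $\xi$ is the simulator's internal noise. Given a reward $R$ and a discount factor $\gamma\in(0,1)$, the optimal values satisfy

$$Q^*(z)=R(z)+\gamma\,\mathbb E V^*(g(z)),\qquad V^*(s)=\max_a Q^*(s,a).$$

A stationary, possibly randomized, policy $\pi$ is *$\epsilon$-optimal* if $\|V^*-V^\pi\|_\infty\le\epsilon$. We put $H=1/(1-\gamma)$.

An *order-$k$ query* at $x\in\mathcal Z$ draws a fresh copy of $g$ and returns its jet

$$J_xg=(g(x),Dg(x),\dots,D^kg(x)).$$

Order zero is the usual generative model. Order one is the usual differentiable simulator.

Write $[f]_\tau=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\tau$, and let $\ell=\lfloor\beta\rfloor$. For $g\in C^\ell$, let $\|g\|_\beta$ be the largest of $\|D^jg\|_\infty$ for $1\le j\le\ell$ and, if $\beta>\ell$, of $[D^\ell g]_{\beta-\ell}$.

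**Structural Assumptions.** Fix $\beta\ge\max(k,1)$, $\tau\in(0,1]$, and $B,\Lambda>0$, all known to the learner.

1. The dynamics satisfy $\|g\|_\beta\le B$ almost surely.
2. The reward is known, with $|R|\le1$ and $[R]_\tau\le\Lambda$.
3. The optimal value function satisfies $[V^*]_\tau\le\Lambda$.

The transitions need not have densities, and the noise need not be additive. Assumption 3 does not require stability. For a Lipschitz reward, it holds with some $\Lambda$ whenever $\tau$ is small enough that $\gamma B^\tau<1$ (Lemma 6).

Let $N_k(\epsilon)$ be the least $n$ for which some algorithm, using at most $n$ order-$k$ queries, returns an $\epsilon$-optimal policy with probability at least $3/4$ on every MDP satisfying these assumptions. Algorithms may be adaptive and randomized.

## 3 Minimax Theory of Differentiable Simulators

### 3.1 Enhanced Samples

From a query at $x$, we predict the transition that the same noise would have produced at a target $z$:

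$$u(x)=\sum_{i=0}^k\frac1{i!}D^ig(x)[(z-x)^{\otimes i}].\tag{1}$$

For $k=1$ this is the enhancement of Qiao et al. (2021) and Chapman et al. (2025), applied to all of $z$. If $\beta\ge k+1$, its error is $O(|x-z|^{k+1})$. For a Lipschitz value function, a sample is therefore usable at accuracy $\epsilon$ throughout a ball of radius about $\epsilon^{1/(k+1)}$. Averaging $\epsilon^{-2}$ enhanced samples in each such ball costs $\epsilon^{-2-d/(k+1)}$ queries.

### 3.2 The Minimax Exponent

Our main result shows that this radius cannot be enlarged, however smooth the dynamics are. It also shows that the cost of averaging can often be removed. Define

$$\alpha=\max\left\{2,\ \frac{d+2\beta-2k}{\beta-k+k\tau},\ \frac{d}{\tau\min(\beta,k+1)}\right\}.\tag{2}$$

**Theorem 1 (Minimax sample complexity).** *For all sufficiently small $\epsilon$,*

$$c\,\epsilon^{-\alpha}\le N_k(\epsilon)\le C H^{3\alpha+1}\epsilon^{-\alpha}\log^C(H/\epsilon).$$

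*Here $C$ depends only on $d,k,\beta,\tau,B,\Lambda$. The constant $c>0$ and the range of $\epsilon$ may also depend on $\gamma$.*

*Proof sketch.* For the upper bound, we split the current value function into smooth components at dyadic scales. Coarse components can use enhanced samples from far away. Fine components need nearby samples, but their amplitude is small, so few samples suffice.

The main lower bound uses a random polynomial $P$ of degree $k+1$ as the transition. We tilt its law by $1+\frac12\cos(LP(w))$ at a hidden point $w$. This raises the value at $w$ by order $L^{-\tau}$. A $k$-jet at $x$ leaves $P(w)$ uncertain at scale $|x-w|^{k+1}$, so the tilt averages out unless $|x-w|\lesssim L^{-1/(k+1)}$. Finding $w$ takes order $L^{d/(k+1)}$ queries. A family of local bumps gives the other terms. ∎

Appendices B.3 and B.4 contain the full proof. The following table lists $\alpha$ for $\tau=1$ and $d\ge12$.

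| Simulator | $\beta=1$ | $\beta=2$ | $\beta\ge4$ |
|---|---|---|---|
| Black box ($k=0$) | $d+2$ | $d$ | $d$ |
| Jacobians ($k=1$) | $d$ | $d/2+1$ | $d/2$ |
| Second derivatives ($k=2$) | n/a | $d/2$ | $d/3$ |

For every $\tau$, if $d\ge6$ and $\beta\ge4$, then $\alpha=d/\tau$ for $k=0$ and $\alpha=d/(2\tau)$ for $k=1$. In this range,

$$N_1(\epsilon)=\tilde\Theta\big(\sqrt{N_0(\epsilon)}\big).$$

Regression behaves differently. There, function values alone give the exponent $2+d/\beta$, so the advantage of derivatives disappears as $\beta\to\infty$.

## 4 Multiscale Sample Enhancement

A Bellman update requires $\mathbb E W(g(z))$ for a known function $W$. Fix $z\in\mathcal Z$, $\epsilon\in(0,1/2)$, and $W:\mathbb R^{d_S}\to[-1,1]$ with $[W]_\tau\le1$.

**Scales.** Let $W_h$ be the convolution of $W$ with a fixed smooth probability density supported in the unit ball, rescaled to radius $h$. Put $h_j=2^{-j}$, and let $j_*$ be the largest $j$ with $h_j^\tau\ge\epsilon$. Set $\phi_0=W_1$ and $\phi_j=W_{h_j}-W_{h_{j-1}}$. With $M=\lceil\beta\rceil$, assign to scale $h$ the radius

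$$r(h)=\min\left\{(\epsilon h^{1-\tau})^{1/\beta},\ \big(h(\epsilon h^{-\tau})^{1/M}\big)^{1/(k+1)}\right\}.\tag{3}$$

**Kernels.** Let $K$ be bounded and supported in $[0,1/2]^d$, with $\int Kp=p(0)$ for all polynomials $p$ of degree at most $M\ell$. The $L^2$ representer of $p\mapsto p(0)$ on that polynomial space is such a kernel. Choose a diagonal sign matrix $\Sigma$ with $z+\Sigma[0,1/2]^d\subset\mathcal Z$. For $0<t\le1$, put $K_t(x)=t^{-d}K(\Sigma(x-z)/t)$.

**Statistic.** At level $j$, abbreviate $h=h_j$, $\phi=\phi_j$, and $r=r(h)$. If $k=0$ or $r^k\ge h$, define

$$Y_j=K_r\,\phi(u).\tag{4}$$

Otherwise let $\rho=h^{1/k}$, let $v(x)$ be the sum (1) stopped at order $k-1$, and define

$$Y_j=K_\rho\,\phi(v)+k\left(\int_r^\rho K_t\,\frac{dt}t\right)\nabla\phi(v)\cdot(u-v)+K_r\big(\phi(u)-\phi(v)\big).\tag{5}$$

We will show that (5) has the same mean as (4). It uses the highest derivative to reduce variance. The sum $Y=\sum_{j=0}^{j_*}Y_j$ is a function of one query $(x,J_xg)$.

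**Theorem 2 (Enhanced Bellman update).** *Let $g$ be a random map on $[0,1]^d$, $d\ge1$, with $\|g\|_\beta\le B$, and let $\delta\in(0,1/2)$. Make $n\ge C\epsilon^{-\alpha}\log^3(1/\epsilon)\log(1/\delta)$ order-$k$ queries at independent uniform points. With probability at least $1-\delta$, the average of $Y$ is within $C\epsilon\log(1/\epsilon)$ of $\mathbb E W(g(z))$.*

The proof is in Appendix B.2. The query locations do not depend on $z$, so one batch serves every target.

**Algorithm 1: Value iteration with multiscale sample enhancement**

1. Set $\eta=\epsilon/(13H^2)$. Choose finite nets $\hat{\mathcal S}\subset\mathcal S$ and $\hat{\mathcal A}\subset\mathcal A$ of radius $\big(\eta/(\Lambda+\Lambda B^\tau)\big)^{1/\tau}$. Initialize $\hat Q=0$ on $\hat{\mathcal S}\times\hat{\mathcal A}$.
2. Repeat $\lceil H\log(1/\eta)\rceil$ times:
   - For $y\in\mathbb R^{d_S}$, let $W(y)$ be $\min_{s\in\hat{\mathcal S}}\{\max_{a\in\hat{\mathcal A}}\hat Q(s,a)+\Lambda|y-s|^\tau\}$, clipped to $[-H,H]$.
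   - Draw a fresh batch. Apply Theorem 2 to $W/(H+\Lambda)$ to obtain estimates $\hat m(z)$ of $\mathbb E W(g(z))$, accurate to $\eta$ at all grid points.
   - Set $\hat Q=R+\gamma\hat m$.
3. Return the policy that maximizes $\hat Q$ at the nearest state of $\hat{\mathcal S}$.

## 5 Examples

The lower bound of Theorem 1 uses rewards that oscillate at a scale determined by $\epsilon$. Here we show that derivatives also help with fixed smooth rewards and with structured dynamics. Proofs are in Appendix B.5.

### 5.1 Chaotic Dynamics

An expanding system can turn a smooth reward into a nowhere differentiable value function. In this regime trajectory gradients diverge, but one-step derivatives keep their full value.

**Theorem 3 (Separation under chaos).** *Let $d_S\ge2$ and $\tau<1$, and let $B$ be sufficiently large in terms of $d,k,\beta,\tau,\gamma$. There is a $C^\infty$ reward, independent of $\epsilon$, for which MDPs with $C^\infty$ dynamics satisfying Assumptions 1–3 require $\Omega(\epsilon^{-d/(\tau(k+1))})$ order-$k$ queries.*

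This matches Theorem 1 when $d>2(k+1)$ and $\beta$ is large.

### 5.2 Polynomial Dynamics

One additional derivative can remove the dimension from the exponent.

**Theorem 4 (Separation at every order).** *Restrict to MDPs in which $g$ is almost surely a polynomial of degree at most $k+1$. Then $\tilde O(\epsilon^{-2})$ queries of order $k+1$ suffice. At order $k$, $\Omega(\epsilon^{-d/(\tau(k+1))})$ queries are necessary, and $\Omega(\epsilon^{-d/(2k+2)})$ are necessary for one fixed $C^\infty$ reward.*

For $k=0$ these are affine systems with random coefficients.

### 5.3 Control-Affine Dynamics

Many mechanical models are affine in the applied force. For these, Jacobians remove the action dimension from the exponent.

**Theorem 5 (Control-affine systems).** *Restrict to MDPs in which, almost surely, $g(s,\cdot)$ is affine for every $s$. Then $\tilde O(\epsilon^{-\max\{2+d_S/\beta,\ d_S/\tau\}})$ first-order queries suffice, while $\Omega(\epsilon^{-(d_S+d_A)/\tau})$ black-box queries are necessary.*

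## 6 Conclusion

We determined the sample complexity exponent of RL with a differentiable simulator. For very smooth systems in high dimension, $k$ derivatives divide the exponent by $k+1$. The radius over which an enhanced sample is accurate is also the radius over which any algorithm can use that sample in the worst case.

The results have several limitations. We count queries rather than computation, and we do not optimize the dependence on $H$ or the dimension-dependent constants. Each query uses fresh noise. A learner who can fix the random seed, as in Ng and Jordan (2000), can approximate derivatives by finite differences. We do not treat discontinuous contact or online exploration. Finally, for the subclass with both contracting dynamics and smooth rewards, our bounds leave a gap between $d/(2k+2)$ and $d/(k+1)$.

## A Related Works

**Estimation.** Higher-order kernels and testing with local bumps are standard (Tsybakov, 2009). Maran et al. (2024) use signed kernels for Bellman updates. Hall and Yatchew (2007) showed that derivative data can lower the effective dimension in regression, and the middle term of (2) is an effect of that kind. Identity (5) is modeled on the integral remainder of averaged Taylor polynomials (Brenner and Scott, 2008). Balancing variance across scales follows multilevel Monte Carlo (Heinrich and Sindambiwe, 1999). That method evaluates one noise realization at many inputs, which our oracle does not permit.

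**Oscillating perturbations.** Hiding a signal in an oscillation that noise averages out is familiar from deconvolution (Fan, 1991) and continuous LWE (Bruna et al., 2021). In Lemma 12, the unobserved derivative of order $k+1$ supplies that noise.

**Rough value functions.** Hölder bounds like Lemma 6 appear in Maran et al. (2023) and Wang et al. (2023). Theorem 3 uses the classical relation between expanding circle maps and Weierstrass functions.

## B Theory

### B.1 Preliminaries

Constants $c,C>0$ may change between occurrences. They depend only on $d,k,\beta,\tau,B,\Lambda$ and, in B.4 and B.5, on $\gamma$. We write $\mathrm{KL}(X\|X')$ for the divergence between the laws of two random variables, and $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 6 (Regularity of $V^*$).** *If $g$ is almost surely $L_g$-Lipschitz and $\gamma L_g^\tau<1$, then $[V^*]_\tau\le[R]_\tau/(1-\gamma L_g^\tau)$.*

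*Proof.* The Bellman update of $V$ has seminorm at most $[R]_\tau+\gamma L_g^\tau[V]_\tau$. Iterate from $V=0$ and pass to the uniform limit. ∎

### B.2 Proof of Theorem 2

We have $\|W_h-W\|_\infty\le h^\tau$. Derivatives of the mollifier integrate to zero, so $\|D^iW_h\|_\infty\le Ch^{\tau-i}$ for $1\le i\le M$. Hence

$$\Big\|W-\sum_{j=0}^{j_*}\phi_j\Big\|_\infty\le2\epsilon,\qquad\|D^i\phi_j\|_\infty\le Ch_j^{\tau-i}\quad(0\le i\le M).\tag{6}$$

In the next two lemmas, fix a realization of $g$ and a level $j$, with $h,\phi,r$ as in Section 4.

**Lemma 7 (Bias).** *We have $\left|\int K_r\,\phi(u)\,dx-\phi(g(z))\right|\le C\epsilon$.*

*Proof.* Let $\bar g$ be the degree-$\ell$ Taylor polynomial of $g$ at $z$. Since $k\le\ell$, we have $\|D^i(g-\bar g)(x)\|\le C|x-z|^{\beta-i}$ for $i\le k$.

Write expression (1), with $\bar g$ in place of $g$, as $g(z)+\Delta(x)$. Then $\Delta$ is a polynomial in $x$ of degree at most $\ell$, and

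$$|u(x)-g(z)-\Delta(x)|\le C|x-z|^\beta,\qquad|\Delta(x)|\le C|x-z|^{k+1}.$$

The second bound is Taylor's theorem for $\bar g$ about $x$, together with $\bar g(z)=g(z)$.

Define

$$p(x)=\sum_{i<M}\frac1{i!}D^i\phi(g(z))[\Delta(x)^{\otimes i}].$$

This polynomial has degree at most $M\ell$, so $\int K_rp=p(z)=\phi(g(z))$. On the support of $K_r$, (6) and (3) give

$$|\phi(u)-p|\le C\big(h^{\tau-1}r^\beta+h^{\tau-M}r^{M(k+1)}\big)\le C\epsilon.$$

The claim follows because $\int|K_r|=\int|K|$. ∎

Define the amplitude at distance $t$ by $\sigma_h(t)=h^\tau\min(1,t^k/h)$.

**Lemma 8 (Variance reduction).** *We have $\int Y_j\,dx=\int K_r\,\phi(u)\,dx$. Moreover,*

$$|Y_j|\le C\max_{r\le t\le1}\sigma_h(t)t^{-d},\qquad\int Y_j^2\,dx\le C\log(2/r)\max_{r\le t\le1}\sigma_h(t)^2t^{-d}.$$

*Proof.* In case (4), $\sigma_h(r)=h^\tau$. The function $Y_j$ is bounded by $Ch^\tau r^{-d}$ and supported on a set of volume at most $r^d$, which proves the claims.

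Consider case (5). Since $g\in C^k$, the map $v$ is $C^1$. Its derivative telescopes, giving

$$Dv(x)[x-z]=\frac1{(k-1)!}D^kg(x)[x-z,(z-x)^{\otimes(k-1)}]=-k\big(u(x)-v(x)\big).$$

Let $I(t)=\int K_t\,\phi(v)\,dx=\int K(y)\,\phi(v(z+t\Sigma y))\,dy$. Differentiating the last expression yields

$$I'(t)=-\frac kt\int K_t\,\nabla\phi(v)\cdot(u-v)\,dx.$$

The first two terms of (5) therefore integrate to $I(\rho)-\int_r^\rho I'(t)\,dt=I(r)$. Adding the third term proves the identity.

The first term of (5) is bounded by $C\sigma_h(\rho)\rho^{-d}$ and supported on a set of volume at most $\rho^d$. For the other two, put $t(x)=\max(r,|x-z|_\infty)$. They vanish unless $t(x)\le\rho$. We have $|u-v|\le Ct(x)^k$, and

$$|K_r(x)|+\int_r^\rho|K_t(x)|\,\frac{dt}t\le Ct(x)^{-d}.$$

By (6), these two terms are bounded by $Ch^{\tau-1}t(x)^{k-d}=C\sigma_h(t(x))\,t(x)^{-d}$. Finally, $\int_{\mathcal Z}t(x)^{-d}dx\le C\log(2/r)$. ∎

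**Lemma 9 (The exponent).** *If $\epsilon\le h^\tau\le1$ and $r(h)\le t\le1$, then $\sigma_h(t)\ge\epsilon$ and $\sigma_h(t)^2t^{-d}\le\epsilon^{2-\alpha}$.*

*Proof.* Write $r=r(h)\le1$. If the first term of (3) is the minimum, then $r^k\ge r^\beta=\epsilon h^{1-\tau}$. Otherwise $r^k\ge r^{k+1}=h(\epsilon h^{-\tau})^{1/M}\ge\epsilon h^{1-\tau}$. In both cases $\sigma_h(t)\ge\epsilon$.

For the second claim, suppose first that $h>t^k$, and set $h'=t^k$. Then $\sigma_{h'}(t)=(h')^\tau\ge\sigma_h(t)\ge\epsilon$. Also $r(h')\le r(h)\le t$, since $r(\cdot)$ is nondecreasing. Replacing $h$ by $h'$, we may assume that $h\le t^k$, so that $\sigma_h(t)=h^\tau$.

Write $h=\epsilon^p$ and $t=\epsilon^q$. We must show that $E(p,q)=2-2\tau p+dq\le\alpha$. The constraints are $q\ge0$, $kq\le p\le1/\tau$, and at least one of

$$\text{(A)}\quad\beta q\le1+(1-\tau)p,\qquad\text{(B)}\quad(k+1)q\le p+(1-\tau p)/M.$$

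Each choice defines a polygon, and $E$ is affine. Put $q_A=1/(\beta-k+k\tau)$. The vertices for (A) are

$$(0,0),\quad(1/\tau,0),\quad(1/\tau,1/(\tau\beta)),\quad(kq_A,q_A).$$

The corresponding values of $E$ are $2$, $0$, $d/(\tau\beta)$, and $(d+2\beta-2k)q_A$.

The polygon for (B) has the same first two vertices. Its third is $(1/\tau,1/(\tau(k+1)))$, where $E=d/(\tau(k+1))$. Its fourth is $(kq_B,q_B)$ with $q_B=1/(M+k\tau)\le q_A$, which lies between $(0,0)$ and $(kq_A,q_A)$. All these values are at most $\alpha$. ∎

**Proof of Theorem 2.** By (6) and Lemmas 7 and 8,

$$|\mathbb EY-\mathbb EW(g(z))|\le C\epsilon\log(1/\epsilon).$$

There are $O(\log(1/\epsilon))$ levels, and each has $\log(2/r)=O(\log(1/\epsilon))$. Lemma 9 also gives $\sigma_h(t)t^{-d}\le\sigma_h(t)^2t^{-d}/\epsilon\le\epsilon^{1-\alpha}$. Lemma 8 and Minkowski's inequality now yield

$$|Y|\le C\epsilon^{1-\alpha}\log(1/\epsilon),\qquad\mathbb EY^2\le C\epsilon^{2-\alpha}\log^3(1/\epsilon).$$

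By Bernstein's inequality, the stated sample size puts the average within $\epsilon$ of $\mathbb EY$ with probability at least $1-\delta$. ∎

### B.3 Upper Bound in Theorem 1

In each iteration of Algorithm 1, $|W|\le H$ and $[W]_\tau\le\Lambda$, and $W$ is independent of the new batch. The nets can be chosen of size polynomial in $1/\eta$. By Theorem 2 and a union bound, batches of size $C(H/\eta)^\alpha\log^C(H/\eta)$ make all estimates accurate to $\eta$ with probability at least $3/4$. Summing over iterations gives the claimed number of queries. We work on this event.

Both $V^*$ and $Q^*$ have seminorm at most $\Lambda+\Lambda B^\tau$, so they change by at most $\eta$ over one net radius. Let $e$ be the largest value of $|\hat Q-Q^*|$ on the grid. For $s\in\hat{\mathcal S}$,

$$\Big|\max_{a\in\hat{\mathcal A}}\hat Q(s,a)-V^*(s)\Big|\le e+\eta.$$

For $y\in\mathcal S$, every term in the minimum defining $W(y)$ is thus at least $V^*(y)-e-\eta$. The term for the nearest grid state is at most $V^*(y)+e+3\eta$. Clipping does not increase the error. The next iterate therefore has error at most $\gamma(e+4\eta)$.

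Initially $e\le H$, so at termination $e\le5\eta H$. The returned policy satisfies

$$V^*(s)-Q^*(s,\pi(s))\le2e+3\eta\le13\eta H$$

at every state. Summing these gaps along a discounted trajectory gives $\|V^*-V^\pi\|_\infty\le13\eta H^2=\epsilon$. ∎

### B.4 Lower Bound in Theorem 1

Let $s_1$ be the first state coordinate. Put $\mathcal S_0=\{s:s_1\le1/3\}$, $\mathcal Z_0=\mathcal S_0\times\mathcal A$, and $\mathcal Z_1=\{z:s_1\ge2/3\}$. Fix a smooth function $\chi(s_1)\in[0,1]$ that equals one for $s_1\le1/3$ and zero for $s_1\ge2/3$.

For $r$ with $1/(3r)\in\mathbb N$, partition $\mathcal Z_1$ into cubes of side $r$. Let $\mathcal W$ be the set of their centers, so $|\mathcal W|=r^{-d}/3$.

**Lemma 10 (Testing).** *Consider MDPs indexed by $w\in\mathcal W$, with a common reward and dynamics $g_w$. Suppose the following hold.*

1. *For some random map $g_0$ and every $x$, $\sum_w\mathrm{KL}(J_xg_0\|J_xg_w)\le\kappa$.*
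2. *In the MDP indexed by $w=(s,a)$, we have $Q^*(w)-Q^*(s,a')\ge3\epsilon$ whenever $|a'-a|_\infty\ge r/2$.*

*Then an algorithm that is $\epsilon$-optimal with probability $3/4$ on each of these MDPs needs $n\ge cr^{-d}/\kappa$ queries.*

*Proof.* Let $E_w$ be the event that the returned policy, at state $s$, assigns probability greater than $1/2$ to $\{a':|a'-a|_\infty<r/2\}$. We have

$$V^*(s)-V^\pi(s)\ge\mathbb E_{a'\sim\pi(s)}[V^*(s)-Q^*(s,a')].$$

So $\epsilon$-optimality implies $E_w$, and $\mathbb P_w(E_w)\ge3/4$.

For fixed $s$, the events $E_w$ are disjoint and there are at least three of them. The average of $\mathbb P_0(E_w)$ over $w$ is therefore at most $1/3$. The chain rule for divergence, applied to the adaptive transcript, gives $\sum_w\mathrm{KL}(\mathbb P_0\|\mathbb P_w)\le n\kappa$. By Pinsker's and Jensen's inequalities,

$$\frac34\le\frac13+\sqrt{\frac{n\kappa}{2|\mathcal W|}}.\qquad∎$$

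Fix $b=\min(1/12,B/2)$.

**Lemma 11 (Embedding).** *Let $G:\mathcal Z\to\mathbb R$ be random with $\|G\|_\infty+\|G\|_\beta\le2b$, and set $g=(1/6+G,0,\dots,0)$. Suppose that $R=0$ on $\mathcal Z_1$, and that $\max_aR(s,a)=\lambda\psi(s_1-1/6)$ on $\mathcal S_0$, where $0<\lambda\le1$. Put $m(z)=\mathbb E\psi(G(z))$. Then for $z,z'\in\mathcal Z_1$,*

$$Q^*(z)-Q^*(z')\ge\gamma\lambda\big(m(z)-m(z')\big)-H\operatorname{osc}_{\mathcal Z_0}m.$$

*Assumptions 1–3 hold if $|R|\le1$ and $[R]_\tau\le\Lambda/H$.*

*Proof.* Every transition lands in $\mathcal S_0$. On that set let $U(s)=V^*(s)-\lambda\psi(s_1-1/6)$. Then

$$Q^*(z)=R(z)+\gamma\lambda m(z)+\gamma\,\mathbb EU(g(z)).$$

Maximizing over actions shows that $U(s)$ lies between the infimum and supremum, over $\mathcal Z_0$, of the sum of the last two terms. Hence $\operatorname{osc}U\le\gamma\lambda\operatorname{osc}_{\mathcal Z_0}m+\gamma\operatorname{osc}U$, and so $\operatorname{osc}U\le H\operatorname{osc}_{\mathcal Z_0}m$. Subtracting the displayed identities at $z$ and $z'$ gives the inequality. The last statement follows from Lemma 6 with $L_g=1$. ∎

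**The reference law.** Identify polynomials of degree at most $k+1$ on $\mathbb R^d$ with their coefficient vectors. Fix a constant $\omega\ge1$ and a random such polynomial $P$, with density $\mu$, having three properties:

- $\sqrt\mu$ is smooth and compactly supported.
- $\|P\|_\infty+\|P\|_\beta\le b$ on $\mathcal Z$.
- The constant coefficient is independent of the others and uniform modulo $2\pi/\omega$.

To construct it, take a smooth bump $\vartheta$ that is positive on $[-\pi/\omega,\pi/\omega]$ and supported in $[-2\pi/\omega,2\pi/\omega]$. Give the constant coefficient a density proportional to $\vartheta(y)^2/\sum_{i\in\mathbb Z}\vartheta(y-2\pi i/\omega)^2$. Give the other coefficients independent densities that are squares of narrow smooth bumps at zero. Take $\omega$ large.

Below, $L$ is a positive integer multiple of $\omega$. For all $z,w$, the value $P(z)$ modulo $2\pi/\omega$ is uniform and independent of $P(z)-P(w)$.

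**Lemma 12 (Hidden phase).** *Let $G_w$ be the random polynomial with density $\mu(P)\big(1+\frac12\cos(LP(w))\big)$. For all sufficiently large $L$, there is an admissible $r\asymp L^{-1/(k+1)}$ with the following properties.*

1. *For every $x\in\mathcal Z$, $\sum_{w\in\mathcal W}\mathrm{KL}(J_xP\|J_xG_w)\le C$.*
2. *Let $\psi$ be continuous, even, and $2\pi/\omega$-periodic. Suppose the coefficient $\psi_L$ of $\cos(Ly)$ in its Fourier series is positive. Then $m_w(z)=\mathbb E\psi(G_w(z))$ satisfies*

$$m_w(w)-m_w(z)\ge\psi_L/8\quad\text{if }|z-w|\ge r/2,\qquad\operatorname{osc}_{\mathcal Z_0}m_w\le C\psi_L/L.$$

*Proof.* The phase $LP(w)$ is uniform modulo $2\pi$, so the stated function is a probability density.

We begin with the second claim. Averaging over the constant coefficient gives

$$m_w(z)=\bar\psi+\frac{\psi_L}4\,\mathbb E\cos\big(L(P(z)-P(w))\big),$$

where $\bar\psi$ is the mean of $\psi$. The expectation equals one at $z=w$. For $z\ne w$, integrate by parts in coefficient space along the linear polynomial $y\mapsto\langle y,z-w\rangle/|z-w|$. The phase has derivative $L|z-w|$ in this direction. The expectation is thus at most $C/(L|z-w|)$ in absolute value.

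Choose $r$ between $C_0L^{-1/(k+1)}$ and $2C_0L^{-1/(k+1)}$ with $1/(3r)\in\mathbb N$. For a large enough constant $C_0$, the expectation is at most $1/2$ whenever $|z-w|\ge r/2$. On $\mathcal Z_0$ we have $|z-w|\ge1/3$. This proves the second claim.

For the first claim, the likelihood ratio of $J_xG_w$ to $J_xP$ is $1+f/2$, where

$$f(J_xP)=\mathbb E[\cos(LP(w))\mid J_xP].$$

Here $|f|\le1$ and $\mathbb Ef=0$. Since $y-\log(1+y)\le y^2$ for $y\ge-1/2$,

$$\mathrm{KL}(J_xP\|J_xG_w)\le\mathbb Ef^2=\int f(J_xP)\cos(LP(w))\,\mu(P)\,dP.$$

For $x\ne w$, consider the polynomial

$$e(y)=\left\langle y-x,\frac{w-x}{|w-x|}\right\rangle^{k+1}.$$

It has bounded coefficients, $J_xe=0$, and $e(w)=|w-x|^{k+1}$. In particular, $f(J_xP)$ is constant on each line parallel to $e$ in coefficient space. Integrate by parts $d+1$ times along these lines, so that all derivatives fall on $\mu$. This gives

$$\mathbb Ef^2\le\min\left\{1,\frac{\|\partial_e^{d+1}\mu\|_1}{(L|w-x|^{k+1})^{d+1}}\right\}\le C\left(1+\frac{|w-x|}r\right)^{-(d+1)}.$$

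The final bound also holds at $x=w$. Its sum over a grid of spacing $r$ in $\mathbb R^d$ is at most $C$. ∎

For the second family, fix a smooth function $\Phi$ with compact support in $(-1/2,1/2)^d$ and $\Phi(0)=1$. Choose $c_0\le1/\omega$ so small that, whenever $0<\eta\le c_0r^\beta$, the function $\Phi_w=\eta\,\Phi((\cdot-w)/r)$ satisfies $\|\Phi_w\|_\infty+\|\Phi_w\|_\beta\le b$.

**Lemma 13 (Local bumps).** *Suppose $\eta\le c_0r^\beta$ and $L\eta\le1$. Let $G_w=P+\xi\Phi_w$, where, given $P$, the bit $\xi$ equals one with probability $\theta(P)=\frac12+\frac14\cos(LP(w))$. Then for every $x$,*

$$\sum_{w\in\mathcal W}\mathrm{KL}(J_xP\|J_xG_w)\le\min\{\log4,\ C\eta^2(r^{-2k}+L^2)\}.$$

*For $\psi(y)=L^{-\tau}\sin(Ly)$, the function $m_w(z)=\mathbb E\psi(G_w(z))$ vanishes outside the open cube of $w$, and $m_w(w)\ge L^{1-\tau}\eta/16$.*

*Proof.* Outside that cube, $G_w(z)=P(z)$ has uniform phase, so $m_w(z)=0$. With $\Theta$ uniform on $[0,2\pi]$,

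$$m_w(w)=L^{-\tau}\,\mathbb E\left[\left(\tfrac12+\tfrac14\cos\Theta\right)\big(\sin(\Theta+L\eta)-\sin\Theta\big)\right]=\tfrac18L^{-\tau}\sin(L\eta).$$

This is at least $L^{1-\tau}\eta/16$, because $L\eta\le1$.

The divergence is nonzero only if $x$ lies in the open cube of $w$, which happens for at most one $w$. In that case, let $e$ be the degree-$k$ Taylor polynomial of $\Phi_w$ at $x$. Its coefficient vector has norm at most $C\eta r^{-k}$. Also $|e(w)|\le C\eta$, since $|x-w|\le\sqrt d\,r$.

We have $J_xG_w=J_x(P+\xi e)$. By data processing, it suffices to bound $\mathrm{KL}(P\|P+\xi e)$. Put $f=\mu\theta$ and $f_e=f(\cdot-e)$. The density of $P+\xi e$ is $\mu'=\mu-f+f_e$.

Since $\theta\in[1/4,3/4]$, we have $\mu'\ge\mu/4$, which gives the bound $\log4$. We also have $\mu'\ge(f+f_e)/3$. Bounding KL by the $\chi^2$ divergence,

$$\mathrm{KL}(P\|P+\xi e)\le3\int\frac{(f-f_e)^2}{f+f_e}\le6\int\big(\sqrt f-\sqrt{f_e}\big)^2\le6\int\big(\partial_e\sqrt f\big)^2.$$

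Finally, $|\partial_e\sqrt f|\le|\partial_e\sqrt\mu|+L|e(w)|\sqrt\mu$. The last integral is therefore at most $C\eta^2(r^{-2k}+L^2)$. ∎

**Proof of the lower bound.** In Lemma 11, take $R=\lambda\chi(s_1)\psi(s_1-1/6)$, where $\psi(y)$ is $L^{-\tau}\cos(Ly)$ or $L^{-\tau}\sin(Ly)$. Both choices have $|\psi|\le1$ and $[\psi]_\tau\le2$. A small constant $\lambda$, independent of $L$, therefore gives Assumptions 1–3. We apply Lemma 10, with $g_0$ obtained from $G=P$.

First use the cosine and the family of Lemma 12. For large $L$, Lemma 11 gives an action gap of at least $cL^{-\tau}$, and $\kappa\le C$. Choose $L\asymp\epsilon^{-1/\tau}$ so that the gap is at least $3\epsilon$. Then

$$n\ge cL^{d/(k+1)}\ge c\,\epsilon^{-d/(\tau(k+1))}.\tag{7}$$

Next use the sine and the family of Lemma 13. Now $m_w=0$ on $\mathcal Z_0$, so the gap is at least $cL^{1-\tau}\eta$. In each row below, choose the free parameter so that this bound lies between $3\epsilon$ and $C\epsilon$. For small $\epsilon$, all rows satisfy the conditions of Lemma 13. The second row uses $\beta\ge k$.

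| Parameters | Order of gap | $\kappa$ | Lower bound $cr^{-d}/\kappa$ |
|---|---|---|---|
| $r=1/3$, $L=\omega$ | $\eta$ | $C\eta^2$ | $c\,\epsilon^{-2}$ |
| $\eta=c_0r^\beta$, $L=\omega r^{-k}$ | $r^{\beta-k+k\tau}$ | $Cr^{2\beta-2k}$ | $c\,\epsilon^{-(d+2\beta-2k)/(\beta-k+k\tau)}$ |
| $\eta=c_0r^\beta$, $\frac1{2\eta}\le L\le\frac1\eta$ | $r^{\beta\tau}$ | $\log4$ | $c\,\epsilon^{-d/(\tau\beta)}$ |

Together with (7), these bounds give $N_k(\epsilon)\ge c\,\epsilon^{-\alpha}$. ∎

### B.5 Proofs for the Examples

**Proof of Theorem 3.** Fix a smooth $f$ with compact support in $(1/2,2)$ such that $0\le f(t)\le t$ and $f(1)=1$. Choose an integer $\nu\ge\max(2,\|f'\|_\infty)$ with $\gamma\nu^\tau\ge1$. Define $F:\mathbb C\to\mathbb C$ by

$$F(\zeta)=f(|\zeta|)(\zeta/|\zeta|)^\nu,\qquad F(0)=0.$$

This map is smooth and bounded by $2$. Its radial and angular stretches are $|f'|$ and $\nu f(|\zeta|)/|\zeta|$, so it is $\nu$-Lipschitz.

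Put $\zeta(s)=12\big((s_1-1/6)+i(s_2-1/6)\big)$. For $|\zeta|\le2$, let $\iota(\zeta)\in\mathcal S_0$ be the state with this coordinate and all remaining coordinates zero. Let $G$ be $P$ or one of the polynomials $G_w$ of Lemma 12. Let $\xi$ be an independent bit of mean $\nu^{-\tau}/\gamma$, and set

$$g(z)=\iota\Big(\xi F(\zeta(s))+(1-\chi(s_1))e^{i\omega G(z)}\Big),\qquad R(z)=\lambda\chi(s_1)\operatorname{Re}\zeta(s).$$

The first summand vanishes for $s_1\ge1/3$ and the second for $s_1\le1/3$. Thus $g$ is well defined and smooth. Its norm is bounded independently of $L$ and $w$, so Assumption 1 holds for large $B$.

On $\mathcal S_0$ the action has no effect, and $\zeta=0$ is absorbing with zero reward. Writing $F^j$ for the $j$th iterate,

$$V^*(s)=\lambda\sum_{j\ge0}\nu^{-j\tau}\operatorname{Re}F^j(\zeta(s)),\qquad s\in\mathcal S_0.$$

Values at two states of $\mathcal S_0$ at distance $t$ differ by at most $C\lambda\sum_j\nu^{-j\tau}\min(1,\nu^jt)\le C\lambda t^\tau$, where we used $0<\tau<1$. Every transition lands in $\mathcal S_0$, so one Bellman update gives $[V^*]_\tau\le C\lambda$ on all of $\mathcal S$. Assumptions 2 and 3 hold for a small constant $\lambda$.

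For $z\in\mathcal Z_1$, the next state lies on the unit circle, where $F(\zeta)=\zeta^\nu$. Hence

$$Q^*(z)=\gamma\lambda\,\mathbb E\psi(G(z)),\qquad\psi(y)=\sum_{j\ge0}\nu^{-j\tau}\cos(\nu^j\omega y).$$

For $L=\nu^j\omega$, Lemma 12 gives an action gap of at least $cL^{-\tau}$. The jet of $g$ is a function of the jet of $G$ and the independent bit, so $\kappa\le C$. Lemma 10 with $L\asymp\epsilon^{-1/\tau}$ completes the proof. ∎

**Proof of Theorem 4.** A query of order $k+1$ reveals the whole polynomial $g$. In Algorithm 1 we may then average $W(g(z))$ directly. By Hoeffding's inequality and B.3, $\tilde O(\epsilon^{-2})$ queries suffice. The first lower bound is (7), whose dynamics have degree at most $k+1$.

For the second, use the same dynamics and the reward

$$R=\lambda\chi(s_1)(2a_1-1)\cos(\omega(s_1-1/6)),$$

where $\lambda$ is a small constant. Lemma 11 applies with $\psi(y)=|\cos(\omega y)|$. For odd $j$ and $L=2j\omega$,

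$$\psi_L=\frac4{\pi(4j^2-1)}\ge cL^{-2}.$$

Lemmas 10–12 with $L\asymp\epsilon^{-1/2}$ give $n\ge c\,\epsilon^{-d/(2k+2)}$. ∎

**Proof of Theorem 5.** A first-order query at $(s,a_0)$ reveals $g(s,a)$ for every $a$. Query uniformly random states. For each grid action $a$, apply Theorem 2 to $s\mapsto g(s,a)$, with $k=0$ and dimension $d_S$. One batch serves all grid actions by a union bound, and B.3 gives the upper bound. The lower bound is (7) with $k=0$, where the dynamics are affine. ∎
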